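# Empirical Wiener Filtering beyond the Spike Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Singer and Wu derived a linear filter that denoises high-dimensional data using the principal components of noisy samples. They proved that its coefficients are asymptotically optimal when the signal covariance $\Sigma$ has fixed rank, conjectured the same for decaying eigenvalues, and left the finite sample error open. We treat both questions when the dimension $p$ is comparable to the sample size $n$. Let $r=\operatorname{Tr}\Sigma(\Sigma+\sigma^2I)^{-1}$, where $\sigma^2$ is the noise variance. For Gaussian noise, any signal of bounded kurtosis, and $\log^2n\le r\le cn$, we show that with high probability the mean squared error of the filter is within a factor $1+O((r/n)^{2/3})$ of that of the best filter in the same basis. No bound, gap, or regularity condition is imposed on the spectrum, and the exponent $2/3$ is sharp in the worst case. For i.i.d. noise with four moments we prove the conjecture under the weaker condition $r=o(p)$, provided that the clean samples estimate $\Sigma$ consistently relative to $\Sigma+\sigma^2I$. Without such a proviso the conjecture is false. We apply the results to tomographic projections.

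## 1. Introduction

Tomographic projections taken at unknown directions have to be denoised before they can be compared and ordered. The best linear denoiser is the Wiener filter. It depends on the covariance matrix $\Sigma$ of the clean projections, which must be learned from the noisy ones. When the number of samples $n$ is comparable to the number of pixels $p$, principal component analysis (PCA) returns inconsistent eigenvectors $\hat u_k$. The correct weight for $\hat u_k$ is then determined by the signal energy $\hat u_k^T\Sigma\hat u_k$ that it actually carries.

Singer and Wu [22] found the limit of this energy in the spike model, where $\Sigma$ has fixed rank, using the phase transition of [1, 20]. This gave an explicit filter with asymptotically optimal coefficients. Projections do not have fixed rank, and they conjectured that the limit is unchanged whenever
$$\operatorname{Tr}\Sigma^2=O(p^{a})\quad\text{for some } a<1. \tag{1.1}$$
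They also left open the loss of optimality at finite $n$.

The filter was later extended, at fixed rank, to linearly transformed signals [7] and to heteroscedastic noise [15]. For data that are linear images of independent variables, error bounds across the transition are known for boundedly many spikes [3]. For such data $\hat u_k^T\Sigma\hat u_k$ is also understood for general spectra, on average [12] and, under regularity conditions, for individual $k$ [6, 16]. These models do not describe projections, which lie on a curve.

The closest results at growing rank are those of Huang [9] and Shmalo [21]. They allow rank $o(n)$ and describe outliers and their spectral subspaces away from the noise spectrum. The error of the filter, however, is a sum over all $p$ components, and we shall see that the components at the transition determine its worst case. A cube-root scale at this transition was observed for the limiting spectral density in [8].

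In this paper we bound the total excess error of the filter at finite $n$, and we give a matching lower bound. The spectrum enters only through an effective dimension. We also prove the conjecture under a consistency condition on the clean samples, and show that some such condition is needed. Two observations make this possible. Outside the noise spectrum, the signal energy of an eigenvector follows from its normalization, so eigenvalue gaps are not needed. Inside, a resolvent estimate on subspaces of every dyadic dimension controls the strong and the weak components together.

The paper is organized as follows. Section 2 describes the filter and states the results. Section 3 analyzes the computed components, and section 4 deduces the error bounds. Section 5 treats non-Gaussian noise, section 6 treats tomography, and section 7 is a summary.

## 2. PCA and Wiener filtering

### 2.1. The filter and its oracle

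Let $y=x+\xi\in\mathbb R^p$. The signal $x$ has mean $\mu$ and covariance $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. The noise $\xi$ is independent of $x$, centered, and has covariance $\sigma^2I$. We observe $y_i=x_i+\xi_i$ for $i=0,\dots,n$, where $n\ge2$; the extra observation accounts for centering. Let $\hat\mu$ be their mean, and write
$$S=\frac1n\sum_{i=0}^n(y_i-\hat\mu)(y_i-\hat\mu)^T=\sum_{k=1}^p l_k\hat u_k\hat u_k^T,\qquad l_1\ge\dots\ge l_p .$$
Throughout, $\gamma=p/n\in[1/\Gamma,\Gamma]$ for a fixed $\Gamma$. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim,\asymp$ depend only on $\Gamma$.

As in [22], a new observation $y$ is denoised by
$$\hat x=\hat\mu+\sum_kh_k\langle y-\hat\mu,\hat u_k\rangle\hat u_k .$$
If $p>n$, the basis of $\ker S$ is arbitrary, so we require the $h_k$ with $k>n$ to be equal. Accordingly, put $[T]_k=\hat u_k^TT\hat u_k$ for $k\le n$, and for $k>n$ let $[T]_k$ be the average of $\hat u_j^TT\hat u_j$ over $j>n$. Given the training data, the mean squared error is
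$$\mathrm{MSE}(h)=\sum_k\big((1-h_k)^2d_k+\sigma^2h_k^2\big),\qquad d_k=[\Sigma+(\hat\mu-\mu)(\hat\mu-\mu)^T]_k .$$
Its minimum $\mathrm{MSE}_*$ is attained by the oracle coefficients $h_k^*=d_k/(d_k+\sigma^2)$, and
$$\mathrm{MSE}(h)-\mathrm{MSE}_*=\sum_k(d_k+\sigma^2)(h_k-h_k^*)^2. \tag{2.1}$$

Let $s_+=1+\sqrt\gamma$. For $s>s_+$ let $\hat\lambda(s)$ be the root larger than $\sqrt\gamma$ of $s^2=(\lambda+1)(\lambda+\gamma)/\lambda$. For $s\le s_+$ put $\hat\lambda(s)=\sqrt\gamma$. Define
$$\psi(\lambda)=\frac{(\lambda^2-\gamma)_+}{\lambda+\gamma},\qquad \Psi=\psi\circ\hat\lambda,\qquad \hat h_k=\frac{\Psi(\sqrt{l_k}/\hat\sigma)}{1+\Psi(\sqrt{l_k}/\hat\sigma)}, \tag{2.2}$$
where $\hat\sigma$ estimates $\sigma$. This is the filter (4.30) of [22], keeping every component above the noise edge. The conjecture in [22] is that (1.1) implies $\hat u_k^T\Sigma\hat u_k\to\sigma^2\psi(\lambda_k/\sigma^2)$ almost surely for each $k$.

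### 2.2. Main results

Put $\Omega=\Sigma+\sigma^2I$, and define the effective dimension
$$r=r(\Sigma)=\operatorname{Tr}\Sigma(\Sigma+\sigma^2I)^{-1}.$$
The Wiener filter with known $\mu,\Sigma,\sigma$ has error $\sigma^2r$. It is the best affine estimator, so $\mathrm{MSE}_*\ge\sigma^2r$.

**Theorem 2.1.** *Let the noise be Gaussian. Let the $x_i$ be i.i.d. copies of $x$, with $\mathbb E\langle x-\mu,v\rangle^4\le K_4(v^T\Sigma v)^2$ for all $v$. For each $\varepsilon>0$ there are $c,C>0$, depending only on $\varepsilon,K_4,\Gamma$, such that the following holds. If $R=r+\log^2n\le cn$ and $\delta=R/n$, then with probability at least $1-\varepsilon$,*
$$\mathrm{MSE}(\hat h)-\mathrm{MSE}_*\le C\sigma^2R\,\delta^{2/3} \tag{2.3}$$
*for every $\hat\sigma$ with $|\hat\sigma/\sigma-1|\le\delta^{2/3}$. In particular, if $r\ge\log^2n$, then*
$$\mathrm{MSE}(\hat h)\le\big(1+C(r/n)^{2/3}\big)\mathrm{MSE}_*.$$

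The required accuracy of $\hat\sigma$ is reached, with probability tending to one, if $n^{1/3}$ pixels are known to contain only noise.

Theorem 2.1 follows from a statement in which the clean training signals are arbitrary vectors. Let $\bar x$ be their mean and $\Sigma_n=\frac1n\sum_i(x_i-\bar x)(x_i-\bar x)^T$. Set
$$\Delta=\|\Omega^{-1/2}(\Sigma_n-\Sigma)\Omega^{-1/2}\|+|\Omega^{-1/2}(\bar x-\mu)|^2,$$
and define $\Delta_F$ in the same way with the Frobenius norm in place of the operator norm.

**Theorem 2.2.** *Let the noise be Gaussian and let $x_0,\dots,x_n$ be fixed. Suppose that $r(\Sigma_n)+\log^2n\le R\le cn$, and put $\delta=R/n$. With probability at least $1-Ce^{-cR}$, the following hold for every $\hat\sigma$ with $|\hat\sigma/\sigma-1|\le\delta^{2/3}$.*

*(a) If $\Delta\le1/2$, then for all $k\le p$,*
$$\frac{|[\Sigma]_k-\sigma^2\psi(\lambda_k/\sigma^2)|}{\sigma^2+\lambda_k}+|\hat h_k-h_k^*|\le C(\delta^{1/3}+\Delta).$$

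*(b) If $\Omega\preceq2(\Sigma_n+\sigma^2I)$, then $\mathrm{MSE}(\hat h)-\mathrm{MSE}_*\le C\sigma^2(R\delta^{2/3}+\Delta_F^2)$.*

Both exponents are sharp, and no correction of the retained coefficients can improve (2.3).

**Theorem 2.3.** *Let the signals and the noise be i.i.d. Gaussian, with $\Sigma=\sigma^2\sqrt\gamma\,P$ for an orthogonal projection $P$ of rank $K$, where $\log^2n\le K\le cn$. Thus $r\asymp K$ and $\psi(\lambda_k/\sigma^2)=0$ for all $k$. With probability at least $1-Ce^{-cK}$ we have $\max_k[\Sigma]_k\ge c\sigma^2(K/n)^{1/3}$, and*
$$\mathrm{MSE}(h)-\mathrm{MSE}_*\ge c\sigma^2K(K/n)^{2/3}$$
*for every $h$ such that $h_k=0$ whenever $l_k\le\sigma^2s_+^2$.*

**Theorem 2.4.** *Let the noise entries come from one i.i.d. double array with mean zero, variance $\sigma^2$, and finite fourth moment, independent of the signals. Suppose that $p/n\to\gamma_\infty\in(0,\infty)$, $r(\Sigma)=o(p)$, and $\Delta\to0$ almost surely. Then for every $\varepsilon>0$, almost surely,*
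$$\max_{k\le(1-\varepsilon)\min(n,p)}\frac{|\hat u_k^T\Sigma\hat u_k-\sigma^2\psi(\lambda_k/\sigma^2)|}{\sigma^2+\lambda_k}\to0 .$$

For fixed $k$ and $\lambda_k$ this is the conjectured limit. Since $\sigma^2r\le(p\operatorname{Tr}\Sigma^2)^{1/2}$, the condition $r=o(p)$ follows from $\operatorname{Tr}\Sigma^2=o(p)$, and hence from (1.1). We discuss the condition $\Delta\to0$ in section 5.

## 3. PCA in high dimensions

In all proofs we take $\sigma=1$. Let $Q$ be an $(n+1)\times n$ matrix whose columns are an orthonormal basis of $(1,\dots,1)^\perp$. Multiplying the data matrices by $n^{-1/2}Q$ gives $p\times n$ matrices
$$Y=X+Z,\qquad YY^T=S,\qquad XX^T=\Sigma_n .$$
For Gaussian noise, $Z$ has i.i.d. $N(0,1/n)$ entries and is independent of the noise mean $\bar\xi$. Let $s_k=\sqrt{l_k}$ and $\theta_k$ be the singular values of $Y$ and $X$, extended by zeros.

### 3.1. The Marchenko–Pastur transforms

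Let $\alpha_i(z)=\int(z-t)^{-1}d\nu_i(t)$, where $\nu_1,\nu_2$ are the symmetrized Marchenko–Pastur laws of $(ZZ^T)^{1/2}$ and $(Z^TZ)^{1/2}$. These are supported in $[-s_+,s_+]$, and
$$1/\alpha_1=z-\alpha_2,\qquad1/\alpha_2=z-\gamma\alpha_1. \tag{3.1}$$
The function $\lambda(z)=1/(\alpha_1\alpha_2)$ therefore satisfies
$$z\alpha_1=1+\frac1\lambda,\qquad z\alpha_2=1+\frac\gamma\lambda,\qquad z^2-s_+^2=\big(\lambda^{1/2}-\sqrt\gamma\,\lambda^{-1/2}\big)^2. \tag{3.2}$$
We have $|\lambda|>\sqrt\gamma$ off $[-s_+,s_+]$, and $\lambda=\hat\lambda$ on $(s_+,\infty)$.

Write $\eta=\operatorname{Im}z$ and $\rho=|\operatorname{Im}\alpha_1|+|\operatorname{Im}\alpha_2|$. Both densities vanish like a square root at $s_+$, so
$$\rho\asymp\eta|z-s_+|^{-1/2},\quad|\alpha_i'|\lesssim|z-s_+|^{-1/2}\qquad(\operatorname{Re}z\ge s_+,\ \eta>0,\ |z|\le5s_+). \tag{3.3}$$
For real $s>s_+$,
$$\alpha_i\asymp s^{-1},\qquad-\alpha_i'\asymp(s-s_+)^{-1/2}s^{-3/2},\qquad\Psi\asymp(s-s_+)^{1/2}s^{3/2}. \tag{3.4}$$

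Let $c_1\le1/(2\Gamma)$ be the constant of Lemma 3.2 below, and set
$$\mathcal D=\{z:\operatorname{Re}z\ge0,\ \eta>0,\ c_1|1-\gamma|\le|z|\le5s_+\}.$$
On $\mathcal D$ both $\alpha_1\alpha_2$ and $\alpha_2-\gamma\alpha_1=(1-\gamma)/z$ are bounded, so each $\alpha_i$ is bounded. By (3.1) and its imaginary part,
$$|\alpha_i|\asymp1,\qquad\eta\lesssim|\operatorname{Im}\alpha_i|\asymp\rho\lesssim1. \tag{3.5}$$
Let $\varphi=\arg\lambda=\arg(1/\alpha_1)+\arg(1/\alpha_2)$. It lies in $(0,\pi]$, because $\operatorname{Im}z^2=(1-\gamma|\lambda|^{-2})\operatorname{Im}\lambda$. From (3.5) and the last identity in (3.2), on $\mathcal D$ we have
$$\sin\varphi\lesssim\rho\lesssim\varphi,\qquad\text{and}\qquad\varphi\asymp|z-s_+|^{1/2}\ \text{ if }\operatorname{Re}z\le s_+. \tag{3.6}$$

### 3.2. The eigenvector equation

For a matrix $B$ let $\mathcal H(B)=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$. Given $N$, split $X=X_N+X'$, where $X_N$ contains the first $N$ singular triples. Put $B=X'+Z$. Then
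$$\mathcal H(Y)=\mathcal H(B)+VAV^T,\qquad A=\mathcal H(\Theta),\qquad\Theta=\operatorname{diag}(\theta_1,\dots,\theta_N),$$
where the block diagonal matrix $V$ holds the left and right singular vectors of $X_N$. Define
$$G(z)=(z-\mathcal H(B))^{-1},\quad M=V^TGV,\quad\alpha=\operatorname{diag}(\alpha_1I,\alpha_2I),\quad E=M-\alpha .$$

Let $w=(u,v)$ be a pair of unit singular vectors of $Y$ with singular value $s$. We also allow $s=0$, $v=0$, and a unit vector $u\in\ker Y^T$. Put $a=V^Tw=(a_1,a_2)$ and $b=Aa=(b_1,b_2)$. Then $|b_2|=|X_N^Tu|$ and $(s-\mathcal H(B))w=Vb$. Hence, for $z=s+i\eta$,
$$a=Mb+i\eta V^TGw,\qquad b^T(-\operatorname{Im}M)b=\eta|GVb|^2\le2\eta. \tag{3.7}$$

The first part of the next lemma is a gap-free version of the $D$-transform calculation of [2, 19]. The second is the counting argument of [9, 21].

**Lemma 3.1.** *Let $s_*>\max(\|B\|,s_+)$, $\theta_{N+1}^2\le\sqrt\gamma$, and $\epsilon\le c$.*

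*(i) If $s=s_k\ge s_*$, $\|E(s)\|\le\epsilon\min_i\alpha_i(s)$, and $\|E'(s)\|\le\epsilon\min_i|\alpha_i'(s)|$, then $|X_N^T\hat u_k|^2=(1+O(\epsilon))\Psi(s_k)$.*

*(ii) If $\|E(s)\|\le\epsilon\min_i\alpha_i(s)$ for all $s\ge s_*$, then for all $k$,*
$$|\hat\lambda(s_k)-\max(\theta_k^2,\sqrt\gamma)|\lesssim\epsilon\theta_k^2+\lambda(s_*)-\sqrt\gamma .$$

*Proof.* (i) Here $w=GVb$, so $a=Mb$ and $2=-b^TM'b$. Both $a_1^Tb_1$ and $a_2^Tb_2$ equal $a_1^T\Theta a_2$. Since $\alpha_1\asymp\alpha_2$, this gives $\alpha_1|b_1|^2=(1+O(\epsilon))\alpha_2|b_2|^2$. Therefore
$$2=(1+O(\epsilon))\big(-\alpha_1'|b_1|^2-\alpha_2'|b_2|^2\big)=(1+O(\epsilon))\,\alpha_2|b_2|^2\lambda'/\lambda .$$
By (3.2), $2s=\lambda'(1-\gamma/\lambda^2)$ and $s\alpha_2=1+\gamma/\lambda$. Thus $2\lambda/(\alpha_2\lambda')=\psi(\lambda)$.

(ii) For $s\ge s_*$, the number of $s_k>s$ is the number of eigenvalues of $G^{1/2}VAV^TG^{1/2}$ above one. This equals the number of negative eigenvalues of $M^{-1}-A$. Now $(1-\epsilon)\alpha\preceq M\preceq(1+\epsilon)\alpha$, and $(t\alpha)^{-1}-A$ has one negative eigenvalue for each $j\le N$ with $t^2\theta_j^2>\lambda(s)$. Consequently
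$$(1-\epsilon)^2\theta_k^2>\lambda(s)\ \Longrightarrow\ s_k>s\ \Longrightarrow\ (1+\epsilon)^2\theta_k^2>\lambda(s).$$
Since $\lambda$ is increasing, the claim follows. ∎

### 3.3. Resolvent estimates

For the rest of section 3 we assume the hypotheses of Theorem 2.2, and put $\kappa_0=\delta^{2/3}$. We call an event *typical* if it has probability at least $1-Ce^{-cR}$. Since $R\ge\log^2n$, an intersection of polynomially many typical events is typical.

The first lemma is of a kind familiar from smoothed analysis [4].

**Lemma 3.2.** *There is $c_1>0$ such that, if $|p-n|\ge R$, then typically $s_{\min(n,p)}\ge2c_1|1-\gamma|$.*

*Proof.* Suppose $p>n$; otherwise transpose. Put $m=p-n+1$ and $q=m/4$. For a fixed unit vector $v$,
$$v^T(Y^TY)^{-1}v=\operatorname{dist}(Yv,Yv^\perp)^{-2}.$$
Given the restriction of $Y$ to $v^\perp$, the variable $n\operatorname{dist}^2$ is a noncentral $\chi^2_m$, which stochastically dominates a central one. So the left side has $L^q$ norm $O(n/m)$.

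Let $g$ be an independent standard Gaussian vector. It follows that $g^T(Y^TY)^{-1}g$ has $L^q$ norm $O(n^2/m)$. This variable is at least $s_n^{-2}$ times an independent $\chi_1^2$, whose $L^q$ norm is $\gtrsim q$. Hence $\|s_n^{-2}\|_{L^q}\lesssim n^2/m^2$, and Markov's inequality finishes the proof. ∎

Let $m_1,m_2$ be $1/n$ times the traces of the two diagonal blocks of $G$.

**Proposition 3.3.** *Suppose that $N\ge\log^2n$, $\|X'\|^2\le\sqrt\gamma/2$, and $\|X'\|_F^2\le2N$. There is a constant $C_1$ such that, with probability at least $1-Ce^{-cN}$, all $z\in\mathcal D$ with $\eta\rho\ge C_1N/n$ satisfy*
$$\|E(z)\|\lesssim\Big(\frac{N\rho}{n\eta}\Big)^{1/2},\qquad|m_1-\gamma\alpha_1|+|m_2-\alpha_2|\lesssim\frac N{n\eta}.$$

*Proof.* See Appendix A. ∎

Fix a small constant $c_0$, with $c_0^2\le\min(1,\sqrt\gamma/2)$, and put $N_0=\lceil2R/c_0^2\rceil$. Since $\sum_j\theta_j^2/(1+\theta_j^2)\le R$,
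$$\theta_j^2\le2R/j\le c_0^2\quad(j\ge N_0),\qquad\sum_{j>N_0}\theta_j^2\le2R. \tag{3.8}$$
Thus the conclusions of Proposition 3.3 typically hold for all $N_0\le N\le c_2n$, where $c_2$ is a small constant. From now on $N$ is in this range.

The norm of $X'$ may be much larger than $\kappa_0$. Nevertheless, $X'$ raises the edge of the spectrum by at most $O(\kappa_0)$.

**Lemma 3.4.** *Typically $\|B\|\le s_++2\kappa_0$ for every $N$, and*
$$\#\{k:s_k\ge s_+-t\}\lesssim nt^{3/2}\qquad(t\ge\kappa_0). \tag{3.9}$$

*Proof.* By [13, Theorem 2], $\mathbb P(\|Z\|\ge s_++t)\le Ce^{-cnt^{3/2}}$ for $0<t\le c$. So typically $\|Z\|\le s_++\kappa_0$.

Apply Proposition 3.3 with $X=0$ and $N=\lceil R\rceil$ at $z=s_++it$, where $C\kappa_0\le t\le1$. The number of singular values of $Z$ within $t$ of $s_+$ is at most $2nt|\operatorname{Im}(m_1+m_2)|\lesssim nt^{3/2}$. Hence (3.9) holds for the singular values of $Z$.

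Write $Z=UDW^T$, where $U,W$ are Haar orthogonal and $U,D,W$ are independent. Put $s=s_++2\kappa_0$. Let $S_1,S_2$ be the diagonal matrices of sizes $p,n$ with entries $(s-D_{jj})^{-1/2}$, where missing $D_{jj}$ are zero. Then $\|S_i\|^2\le1/\kappa_0$. Summing the count just proved over dyadic $t$ gives $\|S_i\|_F^2\lesssim n$.

For fixed $T_1,T_2$ and a Haar orthogonal matrix $O$ of size $\asymp n$, typically
$$\begin{aligned}\sqrt n\,\|T_1OT_2\|&\lesssim\|T_1\|\|T_2\|_F+\|T_1\|_F\|T_2\|+\sqrt R\,\|T_1\|\|T_2\|,\\ \sqrt n\,\|T_1OT_2\|_F&\lesssim\|T_1\|_F\|T_2\|_F+\sqrt R\,\|T_1\|\|T_2\|.\end{aligned}$$
The first two terms of the first line bound the mean. This is Chevet's inequality [14], transferred from Gaussian to Haar matrices by polar decomposition and Jensen's inequality [17]. In the second line the mean is bounded by computing the second moment. The terms with $\sqrt R$ come from concentration on each component of the orthogonal group [18].

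For $T=X'WS_2$, these bounds and (3.8) give $\|T\|\lesssim c_0+\delta^{1/6}$ and $\|T\|_F\lesssim\sqrt R$. A second application gives $\|S_1U^TT\|\lesssim c_0+\delta^{1/6}$. This is at most one when $c_0$ and $\delta$ are small. For unit vectors $u,v$ we then have
$$u^T(D+U^TX'W)v\le s-\tfrac12\big(|S_1^{-1}u|^2+|S_2^{-1}v|^2\big)+|S_1^{-1}u||S_2^{-1}v|\le s .$$
So $\|B\|\le s$. The counting argument used for $Z$ now applies to $B$ with $N=N_0$. Since $Y-B$ has rank at most $N_0\asymp n\kappa_0^{3/2}$, (3.9) follows. ∎

We work from here on in the intersection of the typical events above.

**Lemma 3.5.** *Let $C_2$ be a large constant. If $N=N_0$ and $\kappa=s-s_+\in[C_2\kappa_0,2s_+]$, then*
$$\|E(s)\|+\kappa\|E'(s)\|\lesssim\delta^{1/2}\kappa^{-1/4}.$$
*For every $N$ and $s\ge3s_+$, we have $\|E(s)\|+s\|E'(s)\|\lesssim(N/n)^{1/2}s^{-2}$.*

*Proof.* On the upper half of the disk $|z-s|\le\kappa/2$, (3.3) gives $\rho\asymp\eta\kappa^{-1/2}$. So Proposition 3.3 applies when $\eta\ge\eta_*=C\delta^{1/2}\kappa^{1/4}$, and gives $\|E\|\lesssim\delta^{1/2}\kappa^{-1/4}$. Note that $\eta_*\le\kappa/2$ for large $C_2$.

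For $\eta<\eta_*$ put $z_*=\operatorname{Re}z+i\eta_*$, where the same bound holds. The segment from $z$ to $z_*$ is at distance $\gtrsim\kappa$ from the spectrum of $\mathcal H(B)$. On this segment,
$$\|M'\|\lesssim\|G(z_*)V\|^2=\|\operatorname{Im}M(z_*)\|/\eta_*\lesssim\kappa^{-1/2},$$
and $\|\alpha'\|\lesssim\kappa^{-1/2}$. The bound on $E$ thus extends to the half disk, and by conjugation to the disk. Cauchy's estimate bounds $E'(s)$.

On the circle $|z|=2s_+$ we have $\rho\asymp|\eta|$, and $E$ is $O(1)$-Lipschitz. Proposition 3.3 therefore gives $\|E\|\lesssim(N/n)^{1/2}$ on the part in the first quadrant, and by symmetry on the whole circle. Apply the maximum principle to $z^2E(z)$, which is analytic outside the circle and at infinity. Cauchy's estimate again bounds $E'$. ∎

### 3.4. The signal energy of the computed components

For $(u,v,s)$ as in section 3.2, let $u(j)$ be the coordinate of $u$ along the $j$th left singular vector of $X$.

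**Lemma 3.6.** *Suppose that $s+N/n\ge2c_1|1-\gamma|$. Then*
$$\sum_{j>N}\theta_j^2u(j)^2\lesssim\delta. \tag{3.10}$$
*If also $s\le3s_+$, there is $z=s+i\eta\in\mathcal D$ with $\eta\rho\asymp N/n$ such that*
$$\sum_{j\le N}(1+\theta_j^2)u(j)^2\lesssim\frac N{n\varphi(z)^2}. \tag{3.11}$$

*Proof.* Let $s\le3s_+$ and let $C_3\ge C_1$ be large. The points $s+i\eta$ with $N/n\le\eta\le1$ lie in $\mathcal D$. By (3.5) and continuity, one of them has $\eta\rho=C_3N/n$, provided that $c_2$ is small. At this point $\|E\|\lesssim C_3^{-1/2}\rho$ and $|\eta V^TGw|^2\le2\eta\|\operatorname{Im}M\|\lesssim\eta\rho$. By (3.7),
$$|(I-\alpha A)a|\lesssim C_3^{-1/2}\rho|Aa|+(\eta\rho)^{1/2}. \tag{3.12}$$

The matrix $I-\alpha A$ is a direct sum of $2\times2$ blocks. The $j$th block has norm $O(1+\theta_j)$ and determinant $1-\theta_j^2/\lambda$. Since $|\lambda-\theta_j^2|\ge(|\lambda|+\theta_j^2)\sin(\varphi/2)$, its least singular value is $\gtrsim(1+\theta_j)\varphi$. As $\rho\lesssim\varphi$, the first term on the right of (3.12) can be absorbed when $C_3$ is large. This proves (3.11), and also
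$$|(I-\alpha A)a|^2\lesssim N/n .$$
The last bound holds for $s\ge3s_+$ too. There $(I-\alpha(s)A)a=E(s)b$ and $|b|\lesssim s$, so Lemma 3.5 applies.

The blocks with $j>N_0$ have bounded inverses, by (3.8). Hence $\sum_{N_0<j\le N}u(j)^2\lesssim N/n$. This remains true when $N$ is increased, trivially so beyond $c_2n$. With $N^{(i)}=2^iN$, the left side of (3.10) is therefore $\lesssim n^{-1}\sum_{i\ge0}N^{(i)}\theta_{N^{(i)}}^2$. By monotonicity of $\theta_j$ and (3.8), this is $O(\delta)$. ∎

**Proposition 3.7.** *Put $e_k=([\Sigma_n]_k-\Psi(s_k))/(1+s_k^2)$. Typically,*
$$\max_k|e_k|\lesssim\delta^{1/3},\qquad\sum_ke_k^2\lesssim R\delta^{2/3},\qquad\max_k\frac{|\Psi(s_k)-\psi(\theta_k^2)|}{1+\theta_k^2}\lesssim\delta^{1/3}.$$

*Proof.* Take $N=N_0$ and $s_*=s_++C_2\kappa_0$. By Lemma 3.5, Lemma 3.1(ii) applies with $\epsilon\lesssim\delta^{1/3}$. Also $\lambda(s_*)-\sqrt\gamma\lesssim\delta^{1/3}$, and $\psi$ is $2$-Lipschitz. This proves the last claim.

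For $k\le\min(n,p)$ the hypothesis of Lemma 3.6 holds. This follows from Lemma 3.2 if $|p-n|\ge R$, and is immediate otherwise. So $[\Sigma_n]_k=|X_N^T\hat u_k|^2+O(\delta)$ for these $k$. We distinguish three cases.

*Case 1: $s_k\ge s_*$.* If $s_k\le3s_+$, put $\kappa=s_k-s_+$. By (3.4) and Lemma 3.5, Lemma 3.1(i) applies with $\epsilon\lesssim\delta^{1/2}\kappa^{-3/4}\le C_2^{-3/4}$. Since $\Psi(s_k)\asymp\kappa^{1/2}$, we get $|e_k|\lesssim\delta^{1/2}\kappa^{-1/4}\lesssim\delta^{1/3}$. If $s_k>3s_+$, the same lemma gives $|e_k|\lesssim\delta^{1/2}$.

*Case 2: $s_k<s_*$ and $k\le n$.* We claim that the point $z$ in (3.11) satisfies $\varphi^2\gtrsim|s_k-s_+|+\kappa_0$. If $s_k\le s_+$, this follows from (3.6), because $\delta\asymp\eta\rho\lesssim|z-s_+|^{3/2}$. If $s_k>s_+$, then (3.3) gives
$$\delta\asymp\eta^2|z-s_+|^{-1/2}\asymp\rho^2|z-s_+|^{1/2}.$$
The first relation forces $|z-s_+|\lesssim\kappa_0$, and the second then gives $\varphi^2\gtrsim\rho^2\gtrsim\kappa_0$. Now $\Psi(s_k)$ vanishes for $s_k\le s_+$ and is $O(\delta^{1/3})$ for $s_k<s_*$. Hence
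$$|e_k|\lesssim\frac\delta{|s_k-s_+|+\kappa_0}. \tag{3.13}$$

*Case 3: $k>n$.* We show that (3.13) still holds. Let $P_0$ project onto $\ker Y^T$, which has dimension $m=p-n$.

If $m>c_2n$, then $\|X^TP_0\|=\|Z^TP_0\|\lesssim1$ and (3.8) give $\|X^TP_0\|_F^2\lesssim R$. So $[\Sigma_n]_k\lesssim\delta$.

Otherwise apply Lemma 3.6 to every unit $u\in\ker Y^T$, with $N=\max(N_0,m)$, $s=0$, and $\varphi=\pi$. If $m\le N_0$, it gives $|X^Tu|^2\lesssim\delta$. If $m>N_0$, it gives $(P_0)_{jj}=\max_uu(j)^2\lesssim m/(n(1+\theta_j^2))$ for $j\le N$. Then $m^{-1}\sum_{j\le N}\theta_j^2(P_0)_{jj}\lesssim\delta$, and (3.10) covers $j>N$.

The three cases prove the first claim. For the second, we use (3.9). There are $O(R)$ indices with $s_k\ge s_+-\kappa_0$, and each contributes $O(\delta^{2/3})$. By (3.13), the others contribute at most a constant times
$$\sum_{t=\kappa_0,2\kappa_0,4\kappa_0,\dots}nt^{3/2}(\delta/t)^2\lesssim n\delta^2\kappa_0^{-1/2}=R\delta^{2/3}.\qquad∎$$

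## 4. The error of the filter

### 4.1. Upper bounds

*Proof of Theorem 2.2.* In both parts $\Omega\preceq2(I+\Sigma_n)$. Since $XX^T\preceq2YY^T+2\|Z\|^2I$, we have $\Omega\preceq C(I+S)$. So for every symmetric $T$, with $\tilde T=\Omega^{-1/2}T\Omega^{-1/2}$,
$$\max_k\frac{|[T]_k|}{1+s_k^2}\lesssim\|\tilde T\|,\qquad\sum_k\frac{[T]_k^2}{(1+s_k^2)^2}\lesssim\|\tilde T\|_F^2. \tag{4.1}$$
We apply this to $T=\Sigma-\Sigma_n$ and to $T=(\bar x-\mu)(\bar x-\mu)^T$. The remaining part of $\hat\mu-\mu$ is $\bar\xi\sim N(0,I/(n+1))$. It is independent of $Y$, so typically $[\bar\xi\bar\xi^T]_k\le\delta$ for all $k$.

Put $\hat\Psi_k=\Psi(s_k/\hat\sigma)$. The function $\Psi$ is Hölder continuous of order $1/2$ on bounded sets, and $\Psi'(s)\lesssim s$ for $s\ge2s_+$. Thus $|\hat\Psi_k-\Psi(s_k)|\lesssim\delta^{1/3}(1+s_k^2)$. By (3.9), this difference vanishes for all but $O(R)$ indices.

Together with Proposition 3.7, these bounds show that $f_k=(d_k-\hat\Psi_k)/(1+s_k^2)$ satisfies
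$$\max_k|f_k|\lesssim\delta^{1/3}+\Delta,\qquad\sum_kf_k^2\lesssim R\delta^{2/3}+\Delta_F^2 .$$
Since $1+\hat\Psi_k\asymp1+s_k^2$,
$$|\hat h_k-h_k^*|=\frac{|d_k-\hat\Psi_k|}{(1+d_k)(1+\hat\Psi_k)}\lesssim\frac{|f_k|}{1+d_k}.$$
With (2.1), this proves (b) and the bound on the coefficients in (a).

For the rest of (a), the min-max principle gives $|\theta_k^2-\lambda_k|\le\Delta(1+\lambda_k)$ and $|s_k-\theta_k|\le\|Z\|$. Hence $1+s_k^2\asymp1+\theta_k^2\asymp1+\lambda_k$. By (4.1) and Proposition 3.7, consecutive terms in the list
$$[\Sigma]_k,\quad[\Sigma_n]_k,\quad\Psi(s_k),\quad\psi(\theta_k^2),\quad\psi(\lambda_k) \tag{4.2}$$
differ by $O((\delta^{1/3}+\Delta)(1+\lambda_k))$. ∎

*Proof of Theorem 2.1.* Put $\tilde x=\Omega^{-1/2}(x-\mu)$. Then $\mathbb E|\tilde x|^2=r$, and $\mathbb E|\tilde x|^4\le K_4r^2$ by Minkowski's inequality. By independence,
$$\mathbb E\Delta_F\lesssim(\mathbb E|\tilde x|^4/n)^{1/2}. \tag{4.3}$$
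Also $\mathbb E\,r(\Sigma_n)\le r$, because $r(\cdot)$ is concave and $\mathbb E\Sigma_n=\Sigma$. By Markov's inequality, with probability at least $1-\varepsilon/2$ we have $\Delta_F^2\le CR\delta$ and $r(\Sigma_n)\le CR$.

The hypothesis of (b) follows from a standard truncation. For a unit vector $w$ put $g_w(\tilde x)=\min(\langle\tilde x,w\rangle^2,8K_4)$. Then
$$\mathbb Eg_w\ge\mathbb E\langle\tilde x,w\rangle^2-\tfrac18=\tfrac78-w^T\Omega^{-1}w .$$
By symmetrization and contraction [14], the expected supremum over $w$ of the deviation of the sample mean of $g_w$ from $\mathbb Eg_w$ is $O((K_4r/n)^{1/2})$. Centering at $\bar x$ costs at most $2|\Omega^{-1/2}(\bar x-\mu)|^2$, which has mean $O(r/n)$. So for small $c$ we have $\Omega^{-1/2}(\Sigma_n+I)\Omega^{-1/2}\succeq I/2$ with probability at least $1-\varepsilon/4$.

Condition on the $x_i$ and apply Theorem 2.2(b) with a constant multiple of $R$. Its failure probability is below $\varepsilon/4$, since a small $c$ forces $n$ to be large. ∎

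### 4.2. The lower bound

*Proof of Theorem 2.3.* Take $R=2K$ and $N=N_0$. The matrix $X$ has the same range as $P$. The Gaussian singular value bounds of [5] show that typically $\theta_j^2=\sqrt\gamma+O(\delta^{1/2})$ for $j\le K$.

We have $V^T(z-\mathcal H(Y))^{-1}V=(M^{-1}-A)^{-1}$. Let $F(z)$ be the sum of the first $K$ diagonal entries of this matrix. Then $F(z)=\int(z-s)^{-1}d\nu(s)$ for a positive measure $\nu$ whose restriction to $(0,\infty)$ has mass $|P\hat u_k|^2/2$ at $s_k$.

We choose a small constant $\tau$, then a large constant $\Lambda$, and then the constant $c$ in $K\le cn$. Put
$$t=\Lambda\kappa_0,\qquad z_1=s_+-t+i\tau t,\qquad z_2=s_++it .$$
At both points $\rho\asymp\varphi\asymp t^{1/2}$, by (3.6). The block estimate in Lemma 3.6 shows that $T=(\alpha^{-1}-A)^{-1}$ has norm $O(t^{-1/2})$. Proposition 3.3 gives $\|E\|\lesssim t^{1/2}(\tau\Lambda^{3/2})^{-1/2}$. Therefore
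$$\|(M^{-1}-A)^{-1}-T\|\lesssim t^{-1/2}(\tau\Lambda^{3/2})^{-1/2}.$$
By (3.2), $\lambda-\sqrt\gamma=\lambda^{1/2}(z^2-s_+^2)^{1/2}$. So for $j\le K$,
$$T_{jj}=\frac{\alpha_1\lambda}{\lambda-\theta_j^2}=\frac{c_\gamma+O(t^{1/2}+(\delta/t)^{1/2})}{(z-s_+)^{1/2}},\qquad 0<c_\gamma\asymp1 .$$
It follows that $-\operatorname{Im}F(z_1)\gtrsim Kt^{-1/2}$ and $|F(z_2)|\lesssim Kt^{-1/2}$, with constants independent of $\tau$ and $\Lambda$.

Let $J=[s_+-2t,s_+]$. For real $s\notin J$ we have $|z_2-s|^2\le5|z_1-s|^2$. The complement of $J$ thus contributes at most $5\tau|F(z_2)|$ to $-\operatorname{Im}F(z_1)$, while $J$ contributes at most $\nu(J)/(\tau t)$. For small fixed $\tau$ we conclude that
$$\sum_{s_k\in J}[\Sigma]_k=2\sqrt\gamma\,\nu(J)\gtrsim K\delta^{1/3}.$$
By (3.9) this sum has $O(K)$ terms, which proves the first claim. The filters in question have $h_k=0$ for $s_k\in J$. By (2.1), the bound $[\Sigma]_k\le\min(d_k,\sqrt\gamma)$, and the Cauchy–Schwarz inequality, their excess error is at least
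$$\sum_{s_k\in J}\frac{d_k^2}{1+d_k}\gtrsim\sum_{s_k\in J}[\Sigma]_k^2\gtrsim K\delta^{2/3}.\qquad∎$$

## 5. Non-Gaussian noise

We pass from single vectors to subspaces by concentration and a net, as in [21]. Convexity replaces the logarithmic Sobolev assumption made there.

*Proof of Theorem 2.4.* Condition on the signals. From $|\theta_k^2-\lambda_k|\le\Delta(1+\lambda_k)$ we get $r(\Sigma_n)=o(n)$. So there is $N=o(n)$ with $\|X'\|\to0$. Put $s_\infty=1+\sqrt{\gamma_\infty}$. We first show that $\|E(s)\|\to0$ almost surely for each fixed $s>s_\infty$.

Let $Z_0$ be the $p\times(n+1)$ noise matrix divided by $\sqrt n$, so that $Z=Z_0Q$. Put $G_0=(s-\mathcal H(Z_0))^{-1}$. We use two known facts.

* With four moments, $\|Z_0\|\to s_\infty$ almost surely [26].
* For bounded entries and deterministic unit vectors $w$, we have $w^T(G_0-\operatorname{diag}(\alpha_1I,\alpha_2I))w\to0$ in probability [10, (1.5) and section 3].

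Suppose that the entries are bounded, and let $L=2/(s-s_\infty)$. When $\|Z_0\|\le s-1/L$,
$$w^TG_0w=\max_{|g|\le L}\big(2w^Tg-g^T(s-\mathcal H(Z_0))g\big).$$
The right side is a convex, $O(n^{-1/2})$-Lipschitz function of the noise entries. By Talagrand's inequality [23], it deviates from its median by more than $t$ with probability at most $4e^{-cnt^2}$. Here the constants depend also on $s$ and on the noise law. The two facts identify the median up to $o(1)$. A net of size $e^{o(n)}$ and the Borel–Cantelli lemma then give almost sure convergence, uniformly over unit $w$ in any deterministic subspace of dimension $o(n)$.

A general noise variable is a bounded standardized variable plus a centered remainder of arbitrarily small variance. By the first fact, the remainder changes $Z_0$ by an arbitrarily small amount in norm. So the convergence holds under four moments.

Let $f=(0,\mathbf 1)/\sqrt{n+1}$, and use the subspace spanned by $f$ and the columns of $\operatorname{diag}(I,Q)V$. The matrix $\mathcal H(Z)$ is the compression of $\mathcal H(Z_0)$ to $f^\perp$. Its resolvent is $G_0-G_0ff^TG_0/(f^TG_0f)$, and the second term tends to zero on those columns. Adding $X'$ changes the resolvent by $o(1)$. Hence $\|E(s)\|\to0$.

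Apply this at all rational $s>s_\infty$, and then apply Vitali's theorem to arbitrary sequences of unit quadratic forms of $z^2E(z)$. Almost surely, $\|z^2E(z)\|\to0$ uniformly on compact subsets of the Riemann sphere that avoid $[-s_\infty,s_\infty]$.

Fix a small $t>0$. Both parts of Lemma 3.1 now apply with $s_*=s_\infty+t$ and $\epsilon=o(1)$, and $\lambda(s_*)-\sqrt\gamma\lesssim\sqrt t$.

It remains to treat $s_k<s_*$ with $k\le(1-\varepsilon)\min(n,p)$. The matrix $Y-Z$ is the sum of a matrix of rank $o(n)$ and one of norm $o(1)$. By the Marchenko–Pastur law, eventually $s_k\ge|1-\sqrt\gamma|+c_\varepsilon$ with $c_\varepsilon>0$. Thus $|\operatorname{Im}\alpha_i(s_k+it)|\ge c_\varepsilon'\sqrt t$ for $i=1,2$. The inequality in (3.7) gives $|X_N^T\hat u_k|^2\le C_\varepsilon\sqrt t$, and also $\Psi(s_k)\lesssim\sqrt t$.

Finally, (4.1) uses only $\Delta\le1/2$ and $\|Z\|\lesssim1$. So consecutive terms in (4.2) differ by at most $(C_\varepsilon\sqrt t+o(1))(1+\lambda_k)$, uniformly in $k$. Let $t\to0$. ∎

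For i.i.d. signals, $\Delta\to0$ almost surely in two standard situations.

* The signal is Gaussian and $r=o(n)$, by the effective rank bound of [11].
* $|\Omega^{-1/2}(x-\mu)|^2\le L$ almost surely, with $L\log n=o(n)$, by the matrix Bernstein inequality [24]. Under (1.1), this covers every signal with $|x-\mu|^2\le C\operatorname{Tr}\Sigma$.

The condition $\operatorname{Tr}\Sigma^2=o(p)$ cannot be relaxed to $O(p)$. For $\Sigma=\frac12\sqrt\gamma\,I$, every unit vector has energy $\frac12\sqrt\gamma$, while $\psi(\lambda_k)=0$.

Nor can the condition on the clean samples be dropped. Let
$$x=(\sqrt{\lambda_1}\,g,\ p^{-1/8}\omega\zeta_2,\ \dots,\ p^{-1/8}\omega\zeta_p),\qquad\lambda_1>\sqrt{\gamma_\infty}.$$
Here $g$ is standard Gaussian, the $\zeta_j$ are random signs, and $\omega$ is symmetric with $\mathbb E\omega^2=1$ and $\mathbb P(|\omega|>t)\asymp t^{-5}$ for large $t$. All are independent. The kurtosis is bounded and $\operatorname{Tr}\Sigma^2=O(\sqrt p)$, so (1.1) holds.

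With probability tending to one, some sample has $|\omega|\ge n^{0.19}$ and hence squared norm $\gtrsim n^{1.13}$. Thus $l_1\to\infty$, and
$$\hat u_1^T\Sigma\hat u_1\le\lambda_1S_{11}/l_1+p^{-1/4}\to0$$
in probability, although $\psi(\lambda_1)$ stays positive. The conjecture is therefore false under (1.1) and fourth moments alone.

## 6. Tomographic projections

Let $x(\vartheta)\in\mathbb R^p$ be the clean projection of an image at a uniformly distributed angle $\vartheta$. Suppose that, for fixed $L_0$ and $\beta\in(0,1]$,
$$|x(\vartheta)-x(\vartheta')|^2\le L_0\sigma^2p\,|\vartheta-\vartheta'|^{2\beta}. \tag{6.1}$$
By [22, (A.1)], this holds if $\sigma$ is fixed, each detector averages over its cell, and a rotation by $t$ changes the compactly supported image by $O(t^\beta)$ in $L^2$. Bounded images of bounded variation, such as the Shepp–Logan phantom, have $\beta=1/2$. For a fixed nonradial image $\lambda_1\asymp p$, so (1.1) fails in this setting. The effective dimension is nevertheless small.

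**Corollary 6.1.** *Assume (6.1), independent uniform angles, Gaussian noise, and $\hat\sigma=\sigma$. Then*
$$\mathrm{MSE}(\hat h)-\mathrm{MSE}_*=O_{\mathbb P}\big(p^{-4\beta/(3+6\beta)}\big)\,(\mathrm{MSE}_*+\sigma^2\log^2n).$$
*For $\beta=1/2$ the rate is $p^{-1/3}$.*

*Proof.* For a unit vector $w$ let $g(\vartheta)=\langle\tilde x(\vartheta),w\rangle$. Then $\mathbb Eg^2\le1$ and $|g(\vartheta)-g(\vartheta')|^2\le L_0p|\vartheta-\vartheta'|^{2\beta}$. Averaging over an arc of length $t$ gives $g(\vartheta)^2=O(t^{-1}+pt^{2\beta})$. Optimizing in $t$, we get $|\tilde x|^2\le L$ with $L\asymp p^{1/(1+2\beta)}$. In particular $r\le L$.

The matrix Bernstein inequality gives $\Delta\to0$, and (4.3) gives $\Delta_F^2=O_{\mathbb P}(rL/n)$. As before, $r(\Sigma_n)=O_{\mathbb P}(r)$. Theorem 2.2(b) now bounds the excess error by $O_{\mathbb P}((L/n)^{2/3})(r+\log^2n)$. ∎

## 7. Summary and discussion

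The filter of Singer and Wu was derived at fixed rank, but its accuracy is governed by the effective dimension $r$. For Gaussian noise, signals of bounded kurtosis, and $\log^2n\le r\le cn$, its worst-case excess error has order $\sigma^2r(r/n)^{2/3}$. The lower bound comes from signal carried by components just below the noise edge. A finite sample correction can therefore improve this order only if it keeps some of them.

Our rates require Gaussian noise and $p\asymp n$. Under four moments we proved convergence of the signal energies without a rate. We do not claim that the term $\log^2n$ is necessary.

## Appendix A. Proof of Proposition 3.3

We adapt the method of random characteristics of von Soosten and Warzel [25] to rectangular matrices and to subspaces. Put $\delta_N=N/n$, and fix $z\in\mathcal D$ with $\eta\rho\ge C_1\delta_N$.

**The flow.** Let $\sqrt nZ_t$ have independent standard Brownian entries, with $Z_1=Z$. Define
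$$G_t=\big(\operatorname{diag}(\zeta_1(t)I_p,\zeta_2(t)I_n)-\mathcal H(X'+Z_t)\big)^{-1},$$
with normalized block traces $m_i(t)$, where
$$\zeta_1'=m_2(t),\qquad\zeta_2'=m_1(t),\qquad\zeta_i(0)=1/\alpha_i .$$
By (3.1), the lines $\zeta_1^\circ(t)=z-(1-t)\alpha_2$ and $\zeta_2^\circ(t)=z-(1-t)\gamma\alpha_1$ have the same initial values.

Since $\mathcal H(X')V=0$, at $t=0$ we have $V^TG_tV=\alpha$. Moreover,
$$m_1(0)-\gamma\alpha_1=\frac{\alpha_1}n\sum_{j>N}\frac{\theta_j^2}{\lambda-\theta_j^2}=O(\delta_N),$$
and likewise $m_2(0)-\alpha_2=O(\delta_N)$.

Stop the process at time $1$, or at the first time that one of the inequalities
$$|\zeta_i-\zeta_i^\circ|<\eta/2,\qquad|m_1-\gamma\alpha_1|+|m_2-\alpha_2|<\rho,\qquad\|V^TG_tV-\alpha\|<\rho \tag{A.1}$$
fails. For large $C_1$ they hold at $t=0$. Put $\eta_t=\eta+(1-t)\rho$. Before stopping, (3.5) gives $\operatorname{Im}\zeta_i\gtrsim\eta_t$, so the flow is well defined. The identity $-\operatorname{Im}G_t=G_t^*\operatorname{diag}(\operatorname{Im}\zeta_1I,\operatorname{Im}\zeta_2I)G_t$ yields
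$$\|G_t\|\lesssim1/\eta_t,\qquad\|G_tV\|^2\lesssim\rho/\eta_t,\qquad\|G_t\|_F^2\lesssim n\rho/\eta_t. \tag{A.2}$$

Write $d\mathcal H=\mathcal H(dZ_t)$, and let $G_t^{\rm off}$ be $G_t$ with its diagonal blocks set to zero. Since $G_t^T=G_t$,
$$d\mathcal H\,G_t\,d\mathcal H=\big(\operatorname{diag}(m_2I,m_1I)+n^{-1}G_t^{\rm off}\big)dt .$$
In Itô's formula the motion of $\zeta_1,\zeta_2$ cancels the first term, leaving
$$dG_t=G_t\,d\mathcal H\,G_t+n^{-1}G_tG_t^{\rm off}G_t\,dt. \tag{A.3}$$
We use the exponential inequality: a continuous real martingale that starts at zero and has quadratic variation at most $v$ exceeds $u$ in modulus with probability at most $2e^{-u^2/(2v)}$.

**Quadratic forms.** Let $w$ be a real unit vector in the range of $V$. By (A.2) and (A.3), the martingale part of $w^TG_tw$ has quadratic variation
$$\lesssim\int_0^1\frac{\rho^2\,dt}{n\eta_t^2}\le\frac\rho{n\eta}.$$
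Its total drift is $\lesssim\int_0^1\rho\,dt/(n\eta_t^2)\le1/(n\eta)$. Take a union bound over real and imaginary parts and over a $1/4$-net of at most $9^{2N}$ vectors. With probability at least $1-Ce^{-N}$, until stopping,
$$\|V^TG_tV-\alpha\|\lesssim(\delta_N\rho/\eta)^{1/2}. \tag{A.4}$$

**Traces.** The quadratic variation of $m_i$ grows at rate $\lesssim n^{-3}\|G_t\|^2\|G_t\|_F^2\lesssim\rho/(n^2\eta_t^3)$. At time $t$ it is therefore $O((n\eta_t)^{-2})$. The drift has rate $O(\rho/(n\eta_t^2))$, so its integral is $O(1/(n\eta_t))$.

Apply the exponential inequality up to each of the $O(\log n)$ times at which $\eta_t$ halves, and up to time $1$. With probability at least $1-Ce^{-N}$, until stopping,
$$|m_1-\gamma\alpha_1|+|m_2-\alpha_2|\lesssim\delta_N+\frac{\sqrt N}{n\eta_t}\lesssim\frac{\delta_N}\eta. \tag{A.5}$$
Integrating the middle expression and using $N\ge\log^2n$, we obtain
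$$|\zeta_i-\zeta_i^\circ|\lesssim\delta_N+\frac{\sqrt N\log n}{n\rho}\lesssim\frac{\delta_N}\rho. \tag{A.6}$$
For large $C_1$, the bounds (A.4)–(A.6) are at most half the thresholds in (A.1). So the process runs until time $1$.

**The endpoint.** Let $D=\operatorname{diag}(\zeta_1(1)I,\zeta_2(1)I)-z$. Then
$$G(z)=G_1+G_1\big(D+DG(z)D\big)G_1 .$$
By (A.1) and (A.6), the middle factor has norm $O(\delta_N/\rho)$. By (A.2), passing from $G_1$ to $G(z)$ changes the compression to $V$ and the normalized traces by $O(\delta_N/\eta)$. Since $\delta_N/\eta\le(\delta_N\rho/\eta)^{1/2}$, both claims hold at $z$.

Finally, in the stated domain $\rho\gtrsim\eta\gtrsim1/n$, and $G$ and $\alpha$ are $O(n^2)$-Lipschitz. A union bound over a maximal $n^{-10}$-separated subset extends the claims to all $z$. Its polynomial cost is absorbed because $N\ge\log^2n$. ∎
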